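\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf {#1}:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\mix}{\vartheta}
\newcommand{\hmix}{\widehat{\vartheta}}
\newcommand{\simplex}{\Delta}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tran}{Tran}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
{\theoremstyle{definition}\newtheorem{reduction}{Reduction}}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}

\title{Learning Arbitrary Mixtures of Discrete Distributions:\\ A Second-Moment Proof}
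\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We revisit the problem of learning a distribution $\mix$ over probability vectors $p$ on
$[n]$, when each $p$ drawn from $\mix$ is seen only through a few independent letters.
Li, Rabani, Schulman and Swamy (2015) proved that every $\mix$ supported in a
$k$-dimensional subspace can be learned efficiently in $L_1$ transportation distance, from
polynomially many samples of length at most two together with longer samples whose number
and length do not depend on $n$.

We give a short, self-contained proof of their theorem. Its only probabilistic tools are
the variance of a sample mean and Markov's inequality. The proof also improves each of the
original sample bounds. In particular, for error $O(\eps)$ the length of the long samples
falls from $\widetilde{O}(k^{11}/\eps^{10})$ to $O(k/\eps^2)$.
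\end{abstract}

\section{Introduction}

We consider the task of recovering a mixture of distributions over a large alphabet
$[n]=\{1,\dots,n\}$ from short unlabeled samples. Topic models are the standard
illustration. There, $[n]$ is a vocabulary, every document has its own word distribution,
and these distributions are combinations of a few topics. A document is far too short to
reveal its word distribution on its own, and yet we would like to know how the word
distributions are spread across the corpus.

\vspace{-1ex}
\paragraph{The mixture model.}
A {\em mixture} is a probability measure $\mix$ on the simplex
$\simplex_n=\{x\in\R^n_{\geq 0}:\|x\|_1=1\}$. To generate a {\em $K$-snapshot}, one draws
a hidden {\em constituent} $p$ from $\mix$ and reveals $K$ independent letters with law $p$.
The length $K$ is called the {\em aperture}. The only assumption is that $\mix$ is supported
in some unknown linear subspace $V\subseteq\R^n$ of known dimension $k$. (An upper bound
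on the dimension is enough, since $V$ can be enlarged.) The error of an estimate is its
transportation distance $\tran_1$ from $\mix$, with $L_1$ as the ground metric.

\vspace{-1ex}
\paragraph{Our results.}
The main theorem of Li, Rabani, Schulman and Swamy~\cite[Theorem~5.3]{LRSS15} gives an
efficient algorithm that, with probability $0.99$, learns any such $\mix$ to error $O(\eps)$
from the samples in the first row below. We prove the same statement with the samples in the
second row (Theorem~\ref{thm:main}).

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & 1-snapshots & 2-snapshots & $K$-snapshots & aperture $K$\\ \hline
\cite[Theorem~5.3]{LRSS15} & $O(n\log n/\eps^3)$ & $O(k^4n^3\log n/\eps^6)$
 & $(k/\eps)^{O(k)}$ & $\widetilde{O}(k^{11}/\eps^{10})$\\
Theorem~\ref{thm:main} & none & $\lceil 4kn^2/\eps^4\rceil$
 & $\lceil(3/\eps)^k/\eps^2\rceil$ & any $K\geq 2k/\eps^2$
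\end{tabular}
\end{center}

As in~\cite{LRSS15}, the mixture may be continuous, and no separation, minimum weight or
eigenvalue of $\mix$ enters the bounds. We do not claim that the new bounds are optimal.
The separate results of~\cite{LRSS15} on one-dimensional mixtures and on $k$-spike mixtures
at aperture $2k-1$ are not treated here.

\vspace{-1ex}
\paragraph{Our techniques.}
We keep the outline of~\cite{LRSS15}: learn a subspace from short snapshots, project the
histogram of each long snapshot onto it, move the result into the simplex, and output the
empirical measure of these points. The difficulty is that projections are naturally
analyzed in $L_2$, and passing to $L_1$ can cost a factor of $\sqrt n$.

The original proof avoids this loss by building a subspace in which {\em every} unit vector
has {\em all} its coordinates of order $1/\sqrt n$. It deletes rare letters and splits
frequent ones, confines most of $\mix$ to a small cube, takes the John ellipsoid of a section
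of that cube, drops its short axes, and later projects onto an auxiliary polytope. Sampling
errors are then controlled by Chernoff and Bernstein bounds, Vu's theorem on the norm of a
random matrix, and Wedin's perturbation theorem.

Our observation is that the subspace needs no such property. Let $r_i$ be the overall
probability of letter $i$, and suppose we divide coordinate $i$ by $\sqrt{r_i}$. The rescaled
$L_2$ norm dominates the original $L_1$ norm. Moreover, for {\em any} orthogonal projection
$\Pi$ of rank $k$, a random letter has, after rescaling and projecting, mean squared length
\[
\sum_i r_i\,\Bigl\|\frac{\Pi e_i}{\sqrt{r_i}}\Bigr\|_2^2=\sum_i\|\Pi e_i\|_2^2=k .
\]
So $K$ letters leave a mean squared noise of at most $k/K$, whatever $n$ is. This holds only
on average over the constituents, but transportation distance is itself an average. We are
therefore free to take for $\Pi$ the projection that best fits the rescaled 2-snapshot data.
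Comparing its fit with that of the true subspace bounds the mean squared distance from the
constituents to its range, and we never have to show that the two subspaces are close.

\vspace{-1ex}
\paragraph{Related work.}
We know of no earlier proof of the theorem other than the original one. Later work on
$k$-spike mixtures~\cite{GMRS20,FL23} improves the low-dimensional step, and takes its
dimension reduction from~\cite{RSS14,LRSS15}.

The individual tools that we use are known. Rescaling by inverse square roots of frequencies
is classical in correspondence analysis, and it plays the role that letter splitting plays in
Rabani, Schulman and Swamy~\cite{RSS14}. Ke and Wang~\cite{KW24} use it for topic models,
and adding a constant to the frequencies first is the degree regularization of spectral
clustering~\cite{CCT12}. Closest to our use are Huang, Kakade, Kong and
Valiant~\cite{HKKV18} and Jain and Orlitsky~\cite{JO20}, who learn low-rank probability
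matrices in $L_1$. The former remove noise by projecting fresh counts onto a learned
subspace; the latter rescale, truncate the spectrum, and undo the rescaling. By more delicate
arguments both reach a sample size linear in $n$, but their target is the matrix and not
the mixture.

The comparison in Lemma~\ref{lm:bias} is the basic inequality of empirical risk
minimization, as applied to principal component analysis by Rei\ss{} and
Wahl~\cite[Proposition~2.2]{RW20}. For Gaussian mixtures, projecting onto the best-fit
subspace goes back to Vempala and Wang~\cite{VW04}, and Doss, Wu, Yang and
Zhou~\cite{DWYZ20} bound its transportation cost without an eigenvalue gap. Linear
estimators for a single short sample appear in~\cite{KS08,AGKMM16}, with guarantees that
depend on condition numbers. Lemma~\ref{lm:empirical} is the one-scale form of Dudley's
covering argument~\cite{Dud69}. Our contribution is to show that, together with the identity
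displayed above, these tools replace the whole reduction of~\cite{LRSS15}. The proof does not
rely on any of the cited results.

\section{Preliminaries and notation}\label{sec:prelim}

We write $e_i$ for the $i$th standard basis vector, and $\|\cdot\|$ for the Euclidean norm.
Matrices are treated as vectors of their entries: $\ip{X}{Y}=\sum_{i,j}X_{ij}Y_{ij}$, and
$\|X\|$ is the {\em Frobenius} norm. An orthogonal projection $Q$ of rank $k$ has $Q^TQ=Q$
and trace $k$, so
\begin{equation}\label{eq:proj}
\|Qx\|^2=\ip{Q}{xx^T}\quad\text{for all }x,
\qquad\text{and}\qquad
\|Q\|^2=\sum_i\|Qe_i\|^2=k .
\end{equation}
For $p$ drawn from $\mix$, let $r=\Exp[p]$ and $A=\Exp[pp^T]$. Thus $A$ is the distribution
of a 2-snapshot on $[n]^2$, and $r$ is the distribution of its first letter. The
{\em histogram} of a sample is its vector of relative frequencies.

\topic{Transportation distance}
For measures $\mu,\nu$ on $\simplex_n$, $\tran_1(\mu,\nu)$ is the infimum of
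$\Exp\|x-y\|_1$ over all random pairs $(x,y)$ with $x\sim\mu$ and $y\sim\nu$. It obeys the
triangle inequality.

\topic{The variance of a histogram}
Every sampling error in the paper is bounded by the following lemma.

\begin{lemma}\label{lm:var}
Let $\tpi$ be the histogram of $t$ independent draws from a distribution $\pi$ on $[d]$.
For every matrix $L$ with $d$ columns,
\[
\Exp\|L(\tpi-\pi)\|^2\leq\frac1t\sum_i\pi_i\|Le_i\|^2 .
\]
In particular, $\Exp\|\tpi-\pi\|\leq 1/\sqrt t$.
\end{lemma}

\begin{proof}
The vector $L\tpi$ is the average of $t$ independent copies of $Z=Le_i$, $i\sim\pi$, and
$\Exp Z=L\pi$. Hence the left side equals $(\Exp\|Z\|^2-\|\Exp Z\|^2)/t\leq\Exp\|Z\|^2/t$.
For the last claim, take $L=I$ and use Cauchy--Schwarz.
\end{proof}

\section{Learning a constituent from one snapshot: a reduction}\label{sec:reduction}

In this section we show how to turn one $K$-snapshot into a good estimate of the constituent
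behind it. This reduces our problem to the one in which the constituents are observed
directly. Fix $\eps\in(0,1)$, and let
\begin{equation}\label{eq:param}
m=\bigl\lceil 4kn^2/\eps^4\bigr\rceil,\qquad K\geq 2k/\eps^2 .
\end{equation}

\begin{theorem}\label{thm:reduction}
Run Reduction~\ref{red} on $m$ 2-snapshots and on one $K$-snapshot with hidden constituent
$p\sim\mix$, all independent. Its output satisfies $\Exp\|\hp-p\|_1\leq 4\eps$, where the
expectation is over $p$ and all the snapshots.
\end{theorem}

\noindent
\begin{minipage}{\textwidth}
\small
\medskip\hrule\medskip
\begin{reduction}\label{red}\mbox{}

\smallskip\noindent
{\bf Choosing the weights and the projection.}
{\em Input:} $m$ 2-snapshots.\quad {\em Output:} Matrices $W$ and $\Pi$.
\begin{enumerate}\itemsep=0ex
\item Let $\tA\in\R^{n\times n}$ be the histogram of the 2-snapshots, and $\tr\in\R^n$ the
histogram of their first letters.
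\item Set $q_i=\tr_i+1/n$ and $W=\diag(q_1^{-1/2},\dots,q_n^{-1/2})$.
\item Let $\Pi$ maximize $\ip{\Pi}{W\tA W}$ among orthogonal projections of rank $k$.
\end{enumerate}

\noindent
{\bf Estimating a constituent.}
{\em Input:} A $K$-snapshot with histogram $\tp$.\quad {\em Output:} A point
$\hp\in\simplex_n$.
\begin{enumerate}\itemsep=0ex\setcounter{enumi}{3}
\item Compute $y=W^{-1}\Pi W\tp$, and let $\hp$ be an $L_1$-nearest point to $y$ in
$\simplex_n$.
\end{enumerate}
\end{reduction}
\hrule\medskip
\end{minipage}

\paragraph{Analysis.}
We bound the sampling noise that $\Pi$ lets through, and then the part of the constituent
that $\Pi$ discards. Write $\Exp'$ for expectation conditioned on the 2-snapshots. Under this
conditioning $W$ and $\Pi$ are fixed, and the joint law of $p$ and $\tp$ is unchanged.

\begin{lemma}\label{lm:noise}
$\Exp\|\Pi W(\tp-p)\|^2\leq\eps^2$.
\end{lemma}

\begin{proof}
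Since $q_i\geq\tr_i$ and $q_i\geq1/n$, we have
$r_i/q_i\leq(\tr_i+\|r-\tr\|)/q_i\leq 1+n\|r-\tr\|$. Apply Lemma~\ref{lm:var} with $\pi=p$ and
$L=\Pi W$, and then average over $p$. Together with~\eqref{eq:proj}, this gives
\[
\Exp'\|\Pi W(\tp-p)\|^2
\leq\frac1K\sum_i\frac{r_i}{q_i}\|\Pi e_i\|^2
\leq\frac kK\bigl(1+n\|r-\tr\|\bigr).
\]
By Lemma~\ref{lm:var} again, $\Exp\|r-\tr\|\leq1/\sqrt m\leq 1/n$. So the right side has
expectation at most $2k/K\leq\eps^2$.
\end{proof}

\begin{lemma}\label{lm:bias}
$\Exp\|(I-\Pi)Wp\|^2\leq\eps^2$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the $k$-dimensional subspace $WV$. Since $PWp=Wp$,
we have $\|(I-\Pi)Wp\|^2=\|PWp\|^2-\|\Pi Wp\|^2$. Also,
$\ip{P-\Pi}{W\tA W}\leq0$ by the choice of $\Pi$. Using~\eqref{eq:proj}, we get
\[
\Exp'\|(I-\Pi)Wp\|^2
=\ip{P-\Pi}{WAW}
\leq\ip{P-\Pi}{W(A-\tA)W}
\leq 2\sqrt k\cdot n\|A-\tA\| .
\]
The last step is Cauchy--Schwarz: $\|P-\Pi\|\leq\|P\|+\|\Pi\|=2\sqrt k$, and multiplying by
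$W$ on both sides scales entry $(i,j)$ by $(q_iq_j)^{-1/2}\leq n$. Lemma~\ref{lm:var},
applied to the distribution $A$ on $[n]^2$, gives $\Exp\|A-\tA\|\leq1/\sqrt m$. So the right
side has expectation at most $2n\sqrt{k/m}\leq\eps^2$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:reduction}}
Since $p\in\simplex_n$, the choice of $\hp$ gives
$\|\hp-p\|_1\leq\|\hp-y\|_1+\|y-p\|_1\leq2\|y-p\|_1$. Since $\sum_iq_i=2$, Cauchy--Schwarz
gives $\|x\|_1^2\leq(\sum_iq_i)(\sum_ix_i^2/q_i)=2\|Wx\|^2$ for every $x$. Therefore, by
Pythagoras,
\[
\|\hp-p\|_1^2\leq 8\,\|\Pi W\tp-Wp\|^2
=8\,\|\Pi W(\tp-p)\|^2+8\,\|(I-\Pi)Wp\|^2 .
\]
Lemmas~\ref{lm:noise} and~\ref{lm:bias} now give $\Exp\|\hp-p\|_1^2\leq16\eps^2$, and hence
$\Exp\|\hp-p\|_1\leq4\eps$.
\end{proofof}

\vspace{-2ex}
\paragraph{\boldmath Computing $\Pi$ and $\hp$.}
Both optimization steps have standard explicit solutions. In Step~3, let
$\sum_j\lambda_ju_ju_j^T$ be the spectral decomposition of $\frac12W(\tA+\tA^T)W$. The
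objective equals $\sum_j\lambda_j\|\Pi u_j\|^2$, and the numbers $\|\Pi u_j\|^2$ lie in
$[0,1]$ and sum to $k$. It is therefore maximized by projecting onto $k$ leading
eigenvectors (Ky Fan's principle). An approximate maximizer is enough, since an additive loss
in the objective is simply added to the bound of Lemma~\ref{lm:bias}.

In Step~4, write $y=y^+-y^-$ in terms of its positive and negative parts. Every
$x\in\simplex_n$ satisfies
\[
\|y-x\|_1=\|y^-\|_1+\|y^+-x\|_1\geq\|y^-\|_1+\bigl|\,\|y^+\|_1-1\bigr| .
\]
Equality holds at $x=y^+/\|y^+\|_1$, so we take this point as $\hp$. If $y^+=0$, equality
holds for every $x$, and we take $\hp=e_1$.

\section{\boldmath Learning $k$-dimensional mixtures on $\simplex_n$}\label{sec:learn}

The learning algorithm uses the parameters in~\eqref{eq:param}, and
\[
N=\bigl\lceil(3/\eps)^k/\eps^2\bigr\rceil .
\]
It runs Steps 1--3 of Reduction~\ref{red} once, and applies Step~4 to each of $N$ independent
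$K$-snapshots to get $\hp^{\,1},\dots,\hp^{\,N}\in\simplex_n$. Its output is
$\hmix=\frac1N\sum_{j}\delta(\hp^{\,j})$, where $\delta(x)$ is the unit mass at $x$.

\vspace{-1ex}
\paragraph{Analysis.}
Let $p^1,\dots,p^N$ be the hidden constituents of the $K$-snapshots. Following~\cite{LRSS15},
we compare both $\mix$ and $\hmix$ with $\mix_N=\frac1N\sum_j\delta(p^j)$.

\begin{lemma}\label{lm:empirical}
$\Exp\tran_1(\mix,\mix_N)\leq3\eps$.
\end{lemma}

\begin{proof}
Suppose that $z_1,\dots,z_d\in V\cap\simplex_n$ are at pairwise $L_1$ distance more than
$\eps$. Inside $V$, the $L_1$ balls of radius $\eps/2$ around them are disjoint, and they lie
in the $L_1$ ball of radius $1+\eps/2$ around the origin. Comparing $k$-dimensional volumes
gives $d\leq(1+2/\eps)^k\leq(3/\eps)^k$. Take such a set with $d$ as large as possible. Then
every point of $V\cap\simplex_n$ is within $\eps$ of some $z_i$.

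Move each point to the first such $z_i$. This carries $\mix$ to a distribution $\pi$ on
$\{z_1,\dots,z_d\}$, and $\mix_N$ to the histogram $\tpi$ of $N$ independent draws from $\pi$,
at a cost of at most $\eps$ each. To turn $\pi$ into $\tpi$, it suffices to move mass
$\frac12\|\tpi-\pi\|_1$ over distances of at most $2$. Hence
\[
\tran_1(\mix,\mix_N)\leq2\eps+\|\tpi-\pi\|_1\leq2\eps+\sqrt d\,\|\tpi-\pi\| .
\]
By Lemma~\ref{lm:var}, the last term has expectation at most $\sqrt{d/N}\leq\eps$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mix$ be any mixture on $\simplex_n$ that is supported in a $k$-dimensional subspace, let
$\eps\in(0,1)$, and let $K\geq2k/\eps^2$. From $m=\lceil4kn^2/\eps^4\rceil$ 2-snapshots and
$N=\lceil(3/\eps)^k/\eps^2\rceil$ $K$-snapshots, the algorithm above computes a mixture $\hmix$
on $\simplex_n$ with
\[
\Exp\tran_1(\mix,\hmix)\leq7\eps .
\]
In particular, $\tran_1(\mix,\hmix)\leq700\eps$ with probability at least $0.99$. The algorithm
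uses one spectral decomposition of a symmetric $n\times n$ matrix and $O(m+N(K+nk))$ further
operations.
\end{theorem}

\begin{proof}
Matching $p^j$ with $\hp^{\,j}$ shows that
$\tran_1(\mix_N,\hmix)\leq\frac1N\sum_j\|\hp^{\,j}-p^j\|_1$. By Theorem~\ref{thm:reduction},
this has expectation at most $4\eps$. Lemma~\ref{lm:empirical} and the triangle inequality give
the bound $7\eps$, and Markov's inequality gives the probability bound. Forming $W\tA W$ takes
$O(m+n^2)=O(m)$ operations. With $\Pi$ stored as $k$ orthonormal vectors, Step~4 takes
$O(K+nk)$ operations per snapshot.
\end{proof}

For $\eps\leq1/2$ we have $N\leq\lceil\eps^{-3k-2}\rceil\leq(k/\eps)^{O(k)}$, and larger values
of $\eps$ are trivial because $\tran_1\leq2$. The values of $m$ and $K$ are also within the
original bounds, so Theorem~\ref{thm:main} implies~\cite[Theorem~5.3]{LRSS15} in full.

\end{document}
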